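# Cooperative Online Learning with Feedback Graphs without the Strong Product

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network $N$ of agents learns through a feedback graph $F$, the best known regret bound scales with the independence number of the strong product $N\boxtimes F$. The bound is known to be tight under the assumption $\alpha(N\boxtimes F)=\alpha(N)\alpha(F)$. We show that this assumption is necessary up to logarithmic factors: for every pair of graphs, the minimax network regret is governed by $\alpha(N)\alpha(F)$, which can be exponentially smaller than $\alpha(N\boxtimes F)$. The new rate is attained with an oblivious network interface, by agents that exchange one number at the start and only observed losses afterwards. We also construct instances on which the previous algorithm has regret $T/\operatorname{polylog}T$ and ours has regret $\sqrt T\operatorname{polylog}T$.

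## 1 Introduction

In online learning with a feedback graph $F$ (Mannor and Shamir, 2011), playing an action reveals the losses of all its neighbors in $F$. Over a long horizon $T$, the minimax regret is $\sqrt{\alpha(F)T}$ up to logarithmic factors, where $\alpha$ is the independence number (Alon et al., 2017).

Cesa-Bianchi, Cesari, and Della Vecchia (2024), henceforth CCD, study the cooperative version of this problem. Agents sit on a network $N$, are activated at random, and share their observations up to distance $n$. If $Q$ agents are active on average, the algorithm Exp3-$\alpha^2$ of CCD has network regret
$$\widetilde O\Big(\sqrt{Q\big(\alpha(N^n\boxtimes F)+(n+1)Q\big)T}\Big).$$
CCD match the first term with a lower bound on the class $\mathscr G$ of pairs satisfying $\alpha(N^n\boxtimes F)=\alpha(N^n)\alpha(F)$, and regard the remaining pairs as pathological.

Outside $\mathscr G$, the gap can be very large. Let $N$ be a uniformly random graph on $K$ vertices and let $F$ be its complement. Then $\alpha(N)\alpha(F)=O(\ln^2K)$ with high probability (Erdős, 1947). However, $\alpha(N\boxtimes F)\ge K$, because the diagonal is independent. For $Q=n=1$, the known results place the minimax regret anywhere between the expert rate and the bandit rate.

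In this work we close this gap. We design an algorithm whose network regret, for all $N$, all $F$ on $K$ actions, all activation probabilities, and all $T$, satisfies
$$R_T\le 22\sqrt{Q\big(\alpha(N^n)\,\alpha(F)+(n+1)Q\big)\,T\ln(eK)}\;.\tag{1}$$
Consequently, up to logarithmic factors, the strong product gives the correct rate only when the condition defining $\mathscr G$ holds. We also prove that no sharper analysis of Exp3-$\alpha^2$, with its prescribed learning rates, can give (1). Table 1 summarizes the results.

| | Rate | Scope | Source |
|---|---|---|---|
| Upper bound | $\sqrt{\alpha(N\boxtimes F)T}$ | all pairs | CCD |
| Lower bound | $\sqrt{\alpha(N\boxtimes F)T}$ | pairs in $\mathscr G$ | CCD |
| Minimax regret | $\sqrt{\alpha(N)\alpha(F)T}$ | all pairs | Theorems 1–3 |
| Regret of Exp3-$\alpha^2$ | $\sqrt{\alpha(N\boxtimes F)T}$ | some pairs far from $\mathscr G$ | Theorem 4 |

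*Table 1: Rates for $n=1$, omitting logarithmic factors and the dependence on $Q$.*

The strong product arises when an agent favors actions that its neighbors do not observe. We avoid it without making the agents agree on a distribution. First, each agent uses pessimistic estimates, so it pays only for poor coverage of the comparator action. Second, each agent adds a bonus to the actions that it covers poorly itself, which earns it a negative regret term. These two terms need not cancel for any single agent. Since all agents have the same comparator, however, they cancel in the sum over the network (Lemma 1). The bonus costs each agent a term involving only $\alpha(F)$, so the two graphs decouple. A second ingredient (Lemma 2) provides pessimistic estimates without importance weights, so agents need not disclose their distributions.

## 2 Further related work

**Cooperative learning.** The model originates in Cesa-Bianchi et al. (2019) for bandits and in Cesa-Bianchi et al. (2020) for experts with random activations. For bandits with always-active agents, Bar-On and Mansour (2019) and Yi and Vojnović (2023) obtain degree-dependent bounds by electing centers whose distributions are copied by the other agents. Ito et al. (2020) and Qiu et al. (2026) use gossip and obtain bounds in terms of a spectral gap. These methods synchronize the agents by passing internal states through the network. They do not treat general feedback graphs, and in the expert and bandit cases every pair belongs to $\mathscr G$. We know of no earlier bound that improves on the strong product for general $F$.

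**Techniques.** Gabbianelli et al. (2023) showed that pessimistic estimates give regret bounds in terms of how well a fixed behavior policy covers the comparator. Our bonus has the form used in Exp3.P (Auer et al., 2002) and in its graph version (Alon et al., 2017). Using negative regret to pay for the variance of another learner is the idea behind corralling (Agarwal et al., 2017). Replacing an unobserved loss by its last observed value appears in Neu and Valko (2014) for stochastically available actions. Our contributions are the cancellation across a network and the analysis of a fading version of the last-value estimate when coverage is supplied by other learners.

## 3 Notation and setting

Except in Appendix B, graphs are undirected and have all self-loops. An instance consists of:

1. A network $N$ and a radius $n\ge0$. The graph $N^n$ joins agents at distance at most $n$.
2. A known feedback graph $F$ on $K\ge2$ actions, with neighborhoods $\mathcal N^F(i)$.
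3. Activation probabilities $q(v)\in[0,1]$, with $Q=\sum_vq(v)>0$.
4. Losses $\ell_1,\dots,\ell_T\in[0,1]^K$, fixed in advance.

Following CCD, we disregard agents with $q(v)=0$. They originate no messages and are omitted from all sums. Let $\mathcal N(v)$ be the neighborhood of $v$ in $N^n$. Agent $v$ knows $q(u)$ for $u\in\mathcal N(v)$. We write
$$Q_v=\sum_{u\in\mathcal N(v)}q(u),\qquad \alpha_N=\alpha(N^n),\qquad\alpha_F=\alpha(F),\qquad \Gamma=\alpha_N\alpha_F+(n+1)Q .$$

In round $t$, each agent $v$ is active with probability $q(v)$, independently of everything else. An active agent draws $I_t(v)$ from its distribution $p_t(\cdot,v)$ and observes the losses of the actions in $\mathcal N^F(I_t(v))$. A message sent by $v$ in round $t$ reaches each $u\in\mathcal N(v)$ at the end of round $t+\operatorname{dist}_N(u,v)\le t+n$. We consider two protocols.

- In the **original protocol** of CCD, every agent sends its identity, its observations, and $p_t(\cdot,v)$ in every round.
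- In the **loss-only protocol**, every agent sends one number before the first round. Afterwards only active agents send messages, and these contain only the time and the observed action–loss pairs.

The network regret is $R_T=\sum_vq(v)r(v)$, where $i^\star$ minimizes $\sum_t\ell_t(i)$ and
$$r(v)=\mathbb E\sum_{t=1}^T\big(\langle p_t(\cdot,v),\ell_t\rangle-\ell_t(i^\star)\big).$$
An algorithm has an *oblivious network interface* if all agents run it with a common initialization and learning-rate rule, and its updates ignore whether the host agent was active. Both of our algorithms have this property.

Let $\mathbb E_t$ denote expectation given rounds $1,\dots,t-1$. Let $B_t(i,v)$ indicate that some agent in $\mathcal N(v)$ observes $\ell_t(i)$. Define
$$b_t(i,v)=\mathbb E_tB_t(i,v),\qquad x_t(i,v)=\sum_{j\in\mathcal N^F(i)}p_t(j,v).$$
Thus $b_t$ is the coverage that $v$ receives, and $x_t$ is the coverage that it supplies when active. Set
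$$S(v)=\mathbb E\sum_{t=1}^T\frac1{b_t(i^\star,v)},\qquad Z(v)=\mathbb E\sum_{t=1}^T\frac1{x_t(i^\star,v)} .$$

We use the following known inequality (Alon et al., 2017, Lemma 10). For any graph $G$ with neighborhoods $\mathcal N^G$ and any weights $w\ge0$,
$$\sum_{a:\,w(a)>0}\frac{w(a)}{\sum_{a'\in\mathcal N^G(a)}w(a')}\le\alpha(G).\tag{2}$$

## 4 Upper bound

Our main algorithm, Fade, runs in the loss-only protocol. The initial message of agent $u$ is $q(u)/Q_u^2$, so each agent $v$ can compute
$$\theta(v)=\sum_{u\in\mathcal N(v)}\frac{q(u)}{Q_u^2}.$$
Exchanging the order of summation and applying (2) gives
$$\sum_vq(v)\theta(v)=\sum_u\frac{q(u)}{Q_u}=:\Lambda\le\alpha_N.\tag{3}$$
Fix a maximal independent set $D$ of $F$. Then $|D|\le\alpha_F$, and every action has a neighbor in $D$. We work with the gains $g_t=2-\ell_t\in[1,2]^K$.

> **Algorithm 1: Fade** (run by each agent $v$)
>
> **Input:** a common rate $\eta\in(0,1/18]$. Set $\rho=8\eta$ and $\beta=48\eta\,\theta(v)$.
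>
> If $\beta|D|>1/2$, call $v$ *saturated* and let $p_t(\cdot,v)$ be uniform on $D$ for all $t$.
>
> Otherwise, let $y_1=0$, let $\pi_s$ be uniform for $s\le1$, write $\Pi_t(i)=\sum_{j\in\mathcal N^F(i)}\pi_t(j)$, and set
> $$\begin{aligned}
> y_{t+1}(i)&=(1-\rho)\big(B_t(i,v)\,g_t(i)+(1-B_t(i,v))\,y_t(i)\big),\\
> z_t(i)&=\beta/(\beta+\Pi_t(i)),\\
> \pi_{t+1}(i)&\propto\pi_t(i)\exp\big(\eta(y_t(i)+z_t(i))\big),\\
> p_t(i,v)&=(1-\beta|D|)\,\pi_{t-n}(i)+\beta\,\mathbb I\{i\in D\}.
> \end{aligned}$$

The estimate $y_t(i)\in[0,2]$ is the last observed gain of $i$, discounted by its age. The bonus $z_t(i)\in[0,1]$ depends only on the agent's own distribution. Since $\pi_{t-n}$ uses only feedback from rounds before $t-n$, it is available in round $t$.

The first lemma relates the coverage received to the coverage supplied.

**Lemma 1.** *Fix $t$, $i$, and $v$. Let $\lambda(u)\ge0$ vanish wherever $x_t(i,u)=0$, and not vanish on all of $\mathcal N(v)$. Then, with $0/0=0$,*
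$$\frac1{b_t(i,v)}\le1+\frac{\sum_{u\in\mathcal N(v)}q(u)\lambda(u)^2/x_t(i,u)}{\big(\sum_{u\in\mathcal N(v)}q(u)\lambda(u)\big)^2}.\tag{4}$$
*In particular, if all $x_t(i^\star,u)$ are positive, then*
$$\sum_vq(v)S(v)\le QT+\sum_vq(v)\theta(v)Z(v).\tag{5}$$

*Proof.* Let $O_u$ indicate that $u$ is active and observes $\ell_t(i)$. Set $Y=\sum_{u\in\mathcal N(v)}\lambda(u)O_u/x_t(i,u)$. With sums over $\mathcal N(v)$,
$$\mathbb E_tY=\sum_uq(u)\lambda(u),\qquad \mathbb E_tY^2\le(\mathbb E_tY)^2+\sum_u\frac{q(u)\lambda(u)^2}{x_t(i,u)}.$$
Since $Y=YB_t(i,v)$, Cauchy–Schwarz gives $(\mathbb E_tY)^2\le b_t(i,v)\,\mathbb E_tY^2$. This proves (4). For (5), take $\lambda\equiv1$, multiply by $q(v)$, sum over $v$ and $t$, exchange the sums over $u$ and $v$, and take expectations. ∎

Call a nonnegative random sequence $(\omega_t)$ *slow* if each $\omega_t$ is determined by rounds $1,\dots,t-1$ and, surely, $e^{-3\eta}\omega_t\le\omega_{t+1}\le e^{3\eta}\omega_t$. The next lemma shows that our estimates are pessimistic against every slow weighting, and bounds their bias.

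**Lemma 2.** *Suppose all agents run Fade. For every unsaturated agent $v$, action $i$, and slow sequence $(\omega_t)$,*
$$-\frac{\mathbb E[\omega_1+\omega_T]}\rho\;\le\;\mathbb E\sum_{t=1}^T\omega_t\big(g_t(i)-y_t(i)\big)\;\le\;3\rho\,\mathbb E\sum_{t=1}^T\frac{\omega_t}{b_t(i,v)}+\frac{\mathbb E[\omega_1+\omega_T]}\rho .$$

*Proof.* We first show that $b_t(i,v)$ is slow. Since $y_t+z_t\in[0,3]^K$, every coordinate of every agent's $\pi_t$ is slow. Constants are slow, and so are nonnegative linear combinations of slow sequences. Hence $x_t(i,u)$ is slow for every $u$, saturated or not.

Now $b_t(i,v)$ is a fixed average, over the possible sets $A\subseteq\mathcal N(v)$ of active agents, of $f_A(x_t(i,\cdot))$, where $f_A(x)=1-\prod_{u\in A}(1-x_u)$. Each $f_A$ is nondecreasing. It also satisfies $f_A(sx)\ge sf_A(x)$ for $s\in[0,1]$: if successes are retained independently with probability $s$, a nonempty set of successes stays nonempty with probability at least $s$. Therefore $b_t(i,v)$ is slow.

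Drop $i$ and $v$ from the notation. The sequence $c_t=\rho+(1-\rho)b_t$ is slow, and $c_t\ge\max\{\rho,b_t\}$. The update of $y_t$ gives
$$\mathbb E_t[y_{t+1}-y_t]=c_t(g_t-y_t)-\rho g_t.$$
Multiplying by $a_t=\omega_t/c_t$ and summing, we obtain
$$\mathbb E\sum_t\omega_t(g_t-y_t)=\rho\,\mathbb E\sum_ta_tg_t+\mathbb E\sum_ta_t(y_{t+1}-y_t).\tag{6}$$
Because $6\eta\le1/3$, we have $|a_{t+1}-a_t|\le(e^{6\eta}-1)a_t\le\rho a_t$. Summation by parts, applied to $y_t-1\in[-1,1]$, yields
$$\Big|\sum_{t=1}^Ta_t(y_{t+1}-y_t)\Big|\le a_1+a_T+\rho\sum_{t=1}^Ta_t .$$
Since $g_t\in[1,2]$, the right-hand side of (6) lies between $-\mathbb E[a_1+a_T]$ and $3\rho\,\mathbb E\sum_ta_t+\mathbb E[a_1+a_T]$. The claim follows from $a_t\le\omega_t/\max\{\rho,b_t\}$. ∎

We can now prove the main result.

**Theorem 1.** *For all $N$, $n$, $F$, $q$, and $T$, the network regret of Fade satisfies*
$$R_T\le\frac{Q\ln(eK)}\eta+120\,\eta T\big(\Lambda\alpha_F+(n+1)Q\big).$$
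*With $\eta=\min\big\{1/18,\sqrt{Q\ln(eK)/(120\,\Gamma T)}\big\}$, we have $R_T\le22\sqrt{Q\Gamma T\ln(eK)}$.*

*Proof.* We claim that every agent $v$, with its own value of $\beta$, satisfies
$$r(v)\le\frac{\ln(eK)}\eta+(2+4n)\eta T+\frac52\beta\alpha_FT+24\eta\,S(v)-\frac\beta2Z(v).\tag{7}$$
If $v$ is saturated, then $r(v)\le T\le2\beta\alpha_FT$ and $Z(v)\le\alpha_FT$, so (7) holds.

Suppose that $v$ is unsaturated. Since $\pi_t\ge e^{-3\eta n}\pi_{t-n}$,
$$\langle p_t(\cdot,v)-\pi_t,\ell_t\rangle\le\beta\alpha_F+3\eta n.\tag{8}$$
Decompose the regret of $\pi_t$ as
$$\langle\pi_t,\ell_t\rangle-\ell_t(i^\star)=\underbrace{g_t(i^\star)-y_t(i^\star)}_{\mathrm{(I)}}+\underbrace{\langle\pi_t,y_t-g_t\rangle}_{\mathrm{(II)}}+\underbrace{y_t(i^\star)-\langle\pi_t,y_t\rangle}_{\mathrm{(III)}} .$$
For (I), apply the upper bound of Lemma 2 with $\omega_t=1$. For (II), apply its lower bound with $\omega_t=\pi_t(i)$ and sum over $i$. This gives
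$$\mathbb E\sum_t\big(\mathrm{(I)}+\mathrm{(II)}\big)\le3\rho S(v)+\frac4\rho=24\eta\,S(v)+\frac1{2\eta}.\tag{9}$$

Exponential weights with gains in $[0,3]$ has regret at most $\ln K/\eta+9\eta T/8$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). Moreover, $\langle\pi_t,z_t\rangle\le\beta\alpha_F$ by (2). Hence
$$\sum_t\mathrm{(III)}\le\frac{\ln K}\eta+\frac98\eta T+\beta\alpha_FT-\sum_tz_t(i^\star).\tag{10}$$

Finally, $x_t(i^\star,v)\ge\frac12\Pi_{t-n}(i^\star)+\beta$. Thus $\beta/(2x_t(i^\star,v))$ is at most $z_{t-n}(i^\star)$ for $t>n$, and at most $1/2$ for $t\le n$. It follows that
$$\frac\beta2Z(v)-\mathbb E\sum_tz_t(i^\star)\le\frac{\min\{n,T\}}2\le\frac1{4\eta}+\frac{\eta nT}4.\tag{11}$$
Combining (8)–(11) proves (7).

Multiply (7) by $q(v)$ and sum over $v$. Since $\beta/2=24\eta\,\theta(v)$, inequality (5) shows that the last two terms contribute at most $24\eta QT$. By (3), the third term contributes $120\eta\Lambda\alpha_FT$. This proves the first bound.

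The second bound follows by substitution when $\eta<1/18$. Otherwise $\ln(eK)\ge120T/324$, and it follows from $R_T\le QT$. ∎

The proof uses independence across agents only to bound $\mathbb E_tY^2$ in Lemma 1. Theorem 1 therefore holds whenever the active sets are i.i.d. over time and no two agents are positively correlated. Note also that $\Lambda$ can be much smaller than $\alpha_N$. On a balanced complete bipartite network with $n=1$ and equal activation probabilities, $\Lambda<2$.

The initial message carries a little information about the network beyond distance $n$. In the original protocol, this information is not needed.

**Theorem 2.** *In the original protocol, there is an algorithm with an oblivious network interface, whose parameters are common to all agents and depend only on $(F,n,\alpha_N,Q,T)$, such that*
$$R_T\le17\sqrt{Q\Gamma TL},\qquad L=\ln\big(4^{\lceil\log_2T\rceil+1}K\big)=O(\ln(KT)).$$

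The proof is in Appendix A. Appendix B extends Theorem 1 to directed, strongly observable feedback graphs.

## 5 Lower bound

The lower bound uses the construction of CCD, which places all activation mass on an independent set, together with the hard losses of Mannor and Shamir (2011). We give a direct proof that needs neither $\mathscr G$ nor the oblivious network interface.

**Theorem 3.** *Let $k=\max\{2,\alpha_F\}$, $0<Q\le\alpha_N$, and $QT\ge\alpha_Nk^3$. There are activation probabilities summing to $Q$ for which every algorithm, in either protocol, satisfies $\sup_\ell R_T\ge\frac1{46}\sqrt{Q\alpha_N\alpha_FT}$.*

*Proof.* Set $q(v)=Q/\alpha_N$ on a maximum independent set $\mathcal I$ of $N^n$, and $q(v)=0$ elsewhere. No agent in $\mathcal I$ then receives messages from another agent. Write $s=QT/\alpha_N\ge k^3$ and $R=\sup_\ell R_T$. We may assume $R\le\alpha_N\sqrt{ks}$, which implies $R/\alpha_N\le s/k$.

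Let $\mathcal J$ be a maximum independent set of $F$ if $\alpha_F\ge2$, and any two actions otherwise. Actions outside $\mathcal J$ always have loss $1$. Under $\mathbb P_0$, the losses in $\mathcal J$ are independent Bernoulli$(1/2)$ variables. For $j\in\mathcal J$, the law $\mathbb P_j$ lowers the mean of action $j$ by $\varepsilon=\sqrt{k/(128s)}$.

Let $O(j,v)$ count the rounds in which $v$ observes $j$. Under $\mathbb P_0$, each play outside $\mathcal J$ costs $1/2$ in expected regret, so the expected number of such plays is at most $2R$. A play inside $\mathcal J$ reveals at most two actions of $\mathcal J$. The average of $\mathbb E_0O(j,v)$ over $\mathcal J\times\mathcal I$ is therefore at most $2s/k+2R/\alpha_N\le4s/k$.

By the chain rule, the KL divergence between the laws of the view of $v$ under $\mathbb P_0$ and $\mathbb P_j$ is at most $4\varepsilon^2\mathbb E_0O(j,v)$. By Pinsker's and Jensen's inequalities, their total variation distance is on average at most $\varepsilon\sqrt{8s/k}=1/4$. Hence, in every round, the average of $\mathbb E_jp_t(j,v)$ is at most $1/k+1/4\le3/4$. Under $\mathbb P_j$, every action other than $j$ costs at least $\varepsilon$, so
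$$R\ge\varepsilon QT/4\ge\tfrac1{46}\sqrt{Q\alpha_NkT}.\qquad∎$$

Let $R_T^\star=\inf_{\mathrm{alg}}\sup_{q,\ell}R_T$, where $q$ ranges over activation probabilities summing to $Q$. This is the minimax value considered by CCD.

**Corollary 1.** *Assume the conditions of Theorem 3 and $nQ\le\alpha_N\alpha_F$, the latter being automatic for $n\le1$. For every pair of graphs, in either protocol, with or without the oblivious network interface,*
$$\tfrac1{46}\sqrt{Q\alpha_N\alpha_FT}\;\le\; R_T^\star\;\le\;39\sqrt{Q\alpha_N\alpha_FTL}.$$
*In particular, the bound $R_T^\star\ge c\sqrt{Q\,\alpha(N^n\boxtimes F)T}$ holds if $\alpha(N^n\boxtimes F)\le(46c)^{-2}\alpha_N\alpha_F$, and only if $\alpha(N^n\boxtimes F)\le(39/c)^2L\,\alpha_N\alpha_F$.*

*Proof.* The assumptions give $\Gamma\le3\alpha_N\alpha_F$. Apply Theorems 1–3. ∎

## 6 Suboptimality of Exp3-$\alpha^2$

We now show that Exp3-$\alpha^2$ can pay for the strong product. For $n=1$, it plays proportionally to the weights
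$$\exp\big(-\eta_t(v)\widehat L_{t-2}(i,v)\big),\qquad \widehat L_t(i,v)=\sum_{s\le t}\frac{\ell_s(i)B_s(i,v)}{b_s(i,v)}.$$
Theorem 1 of CCD prescribes the rates
$$\eta_t(v)=\sqrt{\frac{\ln K}{\sum_{s=3}^tX_s(v)}},\qquad X_s(v)=1+\sum_i\frac{p_s(i,v)}{b_s(i,v)}.$$
Since $X_t$ depends on $p_t$, an implementation may stop the sum at $t-1$ or $t-2$. Our proof covers all three readings. From $q(v)x_s(i,v)\le b_s(i,v)\le1$ and (2), we get
$$2\le X_s(v)\le1+\alpha_F/q(v).\tag{12}$$

**Theorem 4.** *For infinitely many $T$, there is an instance with $n=1$, with $Q,\alpha(N),\alpha(F)=O(\ln T)$, and with $\ln K=O(\ln^4T)$, on which Exp3-$\alpha^2$ has $R_T=\Omega(T/\ln^8T)$. On the same instance, the algorithms of Theorems 1 and 2 have $R_T=O(\sqrt T\ln^{3.5}T)$.*

The adversary uses a few auxiliary agents with distinct learning rates to show different losses to different agents. As a result, each main agent overrates one action that its neighbors almost never observe.

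*Proof.* Let $d$ be a large integer, and set
$$M=16^d,\quad m=16d,\quad H=d^4,\quad\tau=d^9M,\quad T_0=d^{12}M,\quad T=4T_0.$$
For $0\le k\le m$, let $\zeta_k=k/(4m)$. Call a quantity *negligible* if it is $e^{-\Omega(d^2)}$. Since $\ln T=\Theta(d)$, multiplying by a fixed power of $T$ preserves negligibility.

**Agents.** Let $G$ be a graph on $\{1,\dots,16\}^d$ with minimum degree at least $M/3$ and with clique and independence numbers $O(d)$. A uniformly random graph has these properties with high probability. Its vertices are the *main agents*, each with activation probability $1/M$.

Add a clique of $m$ *markers*, each with activation probability $1/(16m)$. Identify the markers $k=1,\dots,m$ with the pairs $(r,a)\in\{1,\dots,d\}\times\{1,\dots,16\}$. Marker $(r,a)$ is adjacent to main agent $v$ if and only if $v_r=a$. Each marker also has a *helper*, adjacent to that marker only.

Let $\bar b(v)$ be the probability that some agent in $\mathcal N(v)$ is active, and let $\sigma(v)=\sqrt{5/(1+1/\bar b(v))}$. Main agents have $\bar b(v)\ge1-e^{-1/3}>1/4$, and so $\sigma(v)\ge1$. Without its helper, a marker would have $\bar b\le1/8$. The equation $\sigma(k)=1-\zeta_k$ requires a value $\bar b(k)\in[9/71,1/4)$. Since $9/71>1/8$, we can satisfy it by giving the helper a suitable activation probability in $(0,1/4]$.

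**Actions.** For each main agent $v$ there is a *main action* $\bar v$. Distinct actions $\bar u,\bar v$ are adjacent if and only if $u,v$ are not adjacent in $G$. The other actions form a clique $C=C_0\cup\dots\cup C_m$, with
$$|C_k|=2\big\lceil\exp\big(H(2+2\zeta_k-\zeta_k^2)\big)\big\rceil.$$
The actions of $C_{(r,a)}$ are adjacent to $\bar v$ if and only if $v_r\ne a$. Those of $C_0$ are adjacent to no main action. Thus $Q,\alpha(N),\alpha(F)=O(d)$ and $\ln K=\Theta(d^4)$, which gives the claimed upper bound.

**Losses.** Let $\eta^\circ=\sqrt{\ln K/(5T_0)}$ and $\gamma_k=2H\zeta_k/\eta^\circ=o(\tau)$. All losses are zero except the following.

| Phase | Rounds | Loss per round |
|---|---|---|
| 1 | $(T_0,\,T_0+\tau]$ | $\gamma_k/\tau$ on $C_k$, for each $k$ |
| 2 | $(T_0+2\tau,\,T_0+3\tau]$ | $1$ on all main actions |
| 3 | $(T_0+3\tau,\,T_0+4\tau]$ | $1$ on $C\setminus C_0$ |
| 4 | $(3T_0,\,T]$ | $1$ on a fixed half of $C_0$ |

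The other half of $C_0$ never incurs a loss, so $R_T$ equals the expected total loss.

**A good event.** Call each of $C_0,\dots,C_m$ a *block*, and let the main actions form one more block. Let $\mathcal E$ be the event that:

- no agent ever plays from a block to which it currently assigns probability at most $T^{-3}$;
- in each of Phases 1 and 3, and for every main agent or marker $v$, the number of rounds with an active agent in $\mathcal N(v)$ is within a factor $1\pm d^{-3}$ of $\tau\bar b(v)$;
- each marker is active at least $\tau/(32m)$ times in Phase 2.

Union bounds and Hoeffding's inequality give $\mathbb P(\mathcal E)=1-o(1)$. We work on $\mathcal E$, and $v$ below is always a main agent or a marker.

**Step 1: the learning rates.** Every agent's total weight is always at least $|C_0|/2\ge e^{2H}$. Hence main actions have negligible probability and are never played. Every play therefore reveals all of $C$, and $b_t(i,v)$ differs negligibly from $\bar b(v)$ for $i\in C$. So Phase 1 adds $(1+O(d^{-3}))\gamma_k$ to $\widehat L(i,v)$ for each $i\in C_k$.

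By (12), $\eta_t(v)\le1.6\,\eta^\circ$ for $t>T_0$. Until the end of Phase 2, each action of $C_k$ thus has weight at least $e^{-2\eta^\circ\gamma_k}\ge e^{-H}$, and $C_k$ has total weight at least $e^H$. Each main action $i$ has weight at most $1$ and is adjacent to some $C_k$. Hence $p_t(i,v)/b_t(i,v)\le e^{-H}/q(v)$, which is negligible. It follows that $X_t(v)$ differs negligibly from $1+1/\bar b(v)$ until the end of Phase 2. Throughout Phase 2, therefore,
$$\eta_t(v)=(1+O(d^{-3}))\,\eta^\circ\sigma(v).$$

**Step 2: what is observed in Phase 2.** Put $\zeta=1-\sigma(v)$. During Phase 2, the logarithm of the total weight of $C_j$ at agent $v$ is
$$H(2+2\zeta_j-\zeta_j^2)-2H\zeta_j\sigma(v)+O(d)=H\big(2+\zeta^2-(\zeta_j-\zeta)^2\big)+O(d).$$
Marker $k$ has $\zeta=\zeta_k$, and main agents have $\zeta\le0$. The maximizing index is $j=k$ in the first case and $j=0$ in the second. In both cases the margin is at least $H/(4m)^2-O(d)=\Omega(d^2)$. So in Phase 2, marker $k$ plays only in $C_k$ and main agents play only in $C_0$.

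The markers adjacent to a main agent $v$ are those of the form $(r,v_r)$. None of them observes $\bar v$, so $\widehat L_t(\bar v,v)=0$ for all $t$. Every other main action is observed by at least one of them. Since markers form a clique, each marker receives observations of every main action. As $b_t\le1$, we conclude that after Phase 2
$$\widehat L(\bar u,v)\ge\tau/(32m)\quad\text{for all main actions }\bar u\text{ with }u\ne v.\tag{13}$$
Similarly, after Phase 3, $\widehat L(i,v)\ge\tau/9$ for all $i\in C\setminus C_0$.

**Step 3: the variance term is large.** By (12) and $q(v)\ge1/M$, for $t>T_0$ we have
$$\eta_t(v)\,\tau\ge\tau\sqrt{\frac{\ln K}{T(1+M\alpha_F)}}=\Omega(d^{4.5}).$$
Since $\ln K=O(d^4)$, after round $2T_0$ the actions in (13) and those in $C\setminus C_0$ have negligible total weight. The total weight at $v$ is then at most $2|C_0|$, and it is at least $|C_0|$ up to round $3T_0$.

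Let $v$ be a main agent and $2T_0<t\le3T_0$. Then $p_t(\bar v,v)\ge1/(2|C_0|)$, and
$$b_t(\bar v,v)\le\sum_{u\in\mathcal N(v)}\ \sum_{j\in\mathcal N^F(\bar v)}q(u)\,p_t(j,u).$$
Neither helpers nor actions of $C_0$ occur in this sum. A pair $(u,\bar u)$ occurs only for $u=v$, because the main agents and the main actions carry complementary graphs. All other pairs together contribute a negligible multiple of $1/|C_0|$. Hence $b_t(\bar v,v)\le2p_t(\bar v,v)/M$, and $X_t(v)\ge M/2$.

**Step 4: the regret.** By Step 3, in Phase 4 every main agent has
$$\eta_t(v)\le\bar\eta:=\sqrt{3\ln K/(T_0M)},\qquad 1/\bar\eta=\Theta(d^4M)=o(T_0).$$
Consider the first $\lfloor1/\bar\eta\rfloor$ rounds of Phase 4. Since $b_t(i,v)\ge1/5$ on $C_0$, every action of $C_0$ keeps weight at least $e^{-5}$ in these rounds. The half of $C_0$ with loss $1$ therefore has probability at least $e^{-5}/4$. The activation probabilities of the main agents sum to $1$, so
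$$R_T\ge\mathbb P(\mathcal E)\,\frac{e^{-5}}4\Big\lfloor\frac1{\bar\eta}\Big\rfloor=\Omega(d^4M)=\Omega(T/\ln^8T).\qquad∎$$

## 7 Conclusions

The minimax network regret depends on the two graphs through $\alpha(N^n)\alpha(F)$. Up to logarithmic factors, the assumption defining $\mathscr G$ is exactly the condition under which the strong product gives the correct rate. In the range of Corollary 1, the oblivious network interface loses at most a logarithmic factor, as CCD conjectured.

Our results have several limits. Optimality is with respect to the worst activation probabilities, as in CCD. For a fixed $q$, relaying information beyond distance $n$ may do better, and we do not claim that the delay term in (1) is necessary. Our tuning uses $T$, $Q$, and $\alpha_N$, whereas Exp3-$\alpha^2$ tunes itself. Theorem 4 exploits that self-tuning, and we do not know whether the separation persists when Exp3-$\alpha^2$ is given a common fixed rate. Finally, since our argument moves regret between agents, it does not give comparable bounds for each agent.

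## Appendix A: Proof of Theorem 2

We use a common bonus and let each agent adapt to its coverage. The update is a version of Prod (Cesa-Bianchi et al., 2007) with several learning rates, in the spirit of Gaillard et al. (2014) and Chen et al. (2021). Set $J=\lceil\log_2T\rceil$ and
$$\beta=\sqrt{\frac{L\alpha_N}{\alpha_FQT}},\qquad\eta_k=2^{-k}\sqrt{\frac L{(n+1)T}}\quad(k=0,\dots,J).$$
If $\eta_0>1$ or $\beta\alpha_F>1/2$, the claimed bound exceeds $QT$. Assume that neither holds.

Each agent $v$ maintains a distribution $w_t$ over pairs $(i,k)$, starting from $w_1(i,k)\propto4^{-k}$. Let $\pi_t$ be its marginal on actions, and define $z_t$ and $p_t(\cdot,v)$ from $\pi$ as in Algorithm 1. The update is
$$h_t(i)=\frac{(1-\ell_t(i))B_t(i,v)}{b_t(i,v)}+z_t(i),\qquad w_{t+1}(i,k)=w_t(i,k)\,\frac{1+\eta_kh_t(i)}{1+\eta_k\nu_t},$$
where $\nu_t\ge0$ is the unique value that makes $w_{t+1}$ sum to one. In the original protocol, $b_t(i,v)=1-\prod_{u\in\mathcal N(v)}(1-q(u)x_t(i,u))$ is known to $v$ by the end of round $t+n$. Hence $\pi_{t-n}$ is available in round $t$.

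**A single agent.** The update can be rewritten as
$$w_{t+1}(i,k)-w_t(i,k)=\eta_k\big(w_t(i,k)h_t(i)-w_{t+1}(i,k)\nu_t\big).\tag{14}$$
Divide by $\eta_k$ and sum over $i,k,t$. Since $\sum_{i,k}w_1(i,k)/\eta_k\le2/\eta_0$, we get $\sum_t\nu_t\le2/\eta_0+\sum_t\langle\pi_t,h_t\rangle$.

Next, $w_{T+1}(i^\star,k)/w_1(i^\star,k)\le e^L$. Taking logarithms and using $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$ gives
$$\sum_t\big(h_t(i^\star)-\nu_t\big)\le\frac L{\eta_k}+\frac{\eta_k}2\sum_th_t(i^\star)^2 .$$
We have $\mathbb E_th_t(i)=1-\ell_t(i)+z_t(i)\le2$ and $\mathbb E_th_t(i)^2\le4/b_t(i,v)$. Therefore
$$\mathbb E\sum_t\big(h_t(i^\star)-\langle\pi_t,h_t\rangle\big)\le\min\Big\{2T,\ \frac2{\eta_0}+\min_k\Big(\frac L{\eta_k}+2\eta_kS(v)\Big)\Big\}\le\frac{4L}{\eta_0}+3\sqrt{2LS(v)} .$$
To check the last inequality, let $\eta^*=\sqrt{L/(2S(v))}$. If $\eta^*\ge\eta_0$, take $k=0$. If $\eta^*<\eta_J\le1/T$, then $\sqrt{2LS(v)}>T$. Otherwise take $\eta_k\in(\eta^*/2,\eta^*]$.

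By (14), $\pi_{s+1}(i)-\pi_s(i)\le\eta_0\pi_s(i)h_s(i)$. The delay therefore costs
$$\mathbb E\langle\pi_{t-n}-\pi_t,\ell_t\rangle=\mathbb E\langle\pi_t-\pi_{t-n},1-\ell_t\rangle\le2\eta_0n$$
per round. As in Theorem 1, the exploration on $D$ and the bonus each cost at most $\beta\alpha_F$ per round, and (11) holds with $\eta_0$ in place of $\eta$. Since $5L/\eta_0+3\eta_0nT\le8\sqrt{L(n+1)T}$, we obtain
$$r(v)\le8\sqrt{L(n+1)T}+2\beta\alpha_FT+3\sqrt{2LS(v)}-\frac\beta2Z(v).\tag{15}$$

**The network.** Apply (4) with the deterministic weights $\lambda(u)=1/Z(u)$, sum over $t$, and take expectations. This gives
$$S(v)\le T+\Big(\sum_{u\in\mathcal N(v)}q(u)/Z(u)\Big)^{-1}.$$
Let $\bar Z=\sum_vq(v)Z(v)$. By Cauchy–Schwarz and (2),
$$\sum_vq(v)\sqrt{S(v)}\le Q\sqrt T+\sqrt{\bar Z\sum_v\frac{q(v)/Z(v)}{\sum_{u\in\mathcal N(v)}q(u)/Z(u)}}\le Q\sqrt T+\sqrt{\alpha_N\bar Z}.$$
Also, $3\sqrt{2L\alpha_N\bar Z}-\beta\bar Z/2\le9L\alpha_N/\beta$. Multiplying (15) by $q(v)$ and summing over $v$ now yields
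$$R_T\le(8+3\sqrt2)\,Q\sqrt{L(n+1)T}+11\sqrt{L\alpha_N\alpha_FQT}\le17\sqrt{Q\Gamma TL}.\qquad∎$$

## Appendix B: Directed feedback graphs

Let $F$ be directed, and let $\mathcal N^F(i)$ be the set of actions that reveal $i$. The graph is *strongly observable* if each action is revealed by itself or by all other actions (Alon et al., 2015). Its independence number ignores orientations and self-loops. CCD conjecture that their upper bound extends to such graphs. A variant of Fade achieves the stronger product bound.

**Theorem 5.** *For strongly observable $F$, there is an algorithm in the loss-only protocol, with an oblivious network interface, such that $R_T=O\big(\sqrt{Q\Gamma T\ln(eK)\ln(KT)}\big)$.*

*Proof.* Let $U$ be the set of actions with self-loops, and let $\kappa=1+2\alpha_F\ln(KT)$. Take $W\subseteq U$ and weights $w\ge0$. Applying Cauchy–Schwarz and (2) to the undirected graph underlying $W$ gives
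$$w(W)^2\le2\alpha_F\sum_{i\in W}w(i)\,w\big(\mathcal N^F(i)\cap W\big).\tag{16}$$
With $w\equiv1$, this shows that some action reveals a fraction at least $1/(2\alpha_F)$ of $W$. Greedy selection thus produces a set $D$ that reveals all of $U$, with $|D|\le\kappa$. Run Fade with this $D$ and with $z_t(i)=0$ for $i\notin U$. Tune $\eta$ as in Theorem 1, with $\kappa$ in place of $\alpha_F$. We may assume $\eta n\le1$, since otherwise the claim follows from $R_T\le QT$.

Apply (16) with $w=\pi_t$ and $W_s=\{i\in U:\Pi_t(i)\le s\}$ to get $\pi_t(W_s)\le2\alpha_Fs$. Hence
$$\langle\pi_t,z_t\rangle=\beta\int_0^\infty\frac{\pi_t(W_s)}{(\beta+s)^2}\,ds\le\beta\big(1+2\alpha_F\ln(1+1/\beta)\big)\le\beta\kappa+\frac2T,$$
where the last step uses $\ln(1+1/\beta)\le\ln(KT)+1/(\beta KT)$. The proofs of Lemmas 1 and 2 are unchanged. If $i^\star\in U$, the proof of Theorem 1 applies with $\kappa$ in place of $\alpha_F$ and an extra additive term $2Q$.

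If $i^\star\notin U$, we use no negative term. Saturated agents still satisfy $r(v)\le2\beta\kappa T$. For an unsaturated agent, $1-\pi_t(i^\star)=\Pi_t(i^\star)$, and so
$$\mathrm{(I)}+\mathrm{(II)}=\Pi_t(i^\star)\big(g_t(i^\star)-y_t(i^\star)\big)-\sum_{i\ne i^\star}\pi_t(i)\big(g_t(i)-y_t(i)\big).$$
The sequence $\Pi_t(i^\star)$ is slow and is at most $2e^3x_t(i^\star,v)$. By Lemma 2, inequality (9) therefore holds with $S(v)$ replaced by $2e^3\,\mathbb E\sum_tx_t(i^\star,v)/b_t(i^\star,v)$. By (4) with $\lambda=x_t(i^\star,\cdot)$, followed by (2),
$$\sum_{v:\,x_t(i^\star,v)>0}q(v)\frac{x_t(i^\star,v)}{b_t(i^\star,v)}\le Q+\alpha_N .$$
In both cases, $R_T=O\big(Q\ln(eK)/\eta+\eta T(\alpha_N\kappa+(n+1)Q)\big)$. The choice of $\eta$ completes the proof as in Theorem 1. ∎
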